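# ON THE OPTIMUM WORST-CASE CONVERGENCE RATES OF THE RELAXATION METHODS FOR NONSYMMETRIC POSITIVE DEFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best worst-case convergence factors of the AOR, SSOR, SAOR and UAOR methods for real positive definite systems that need not be symmetric. The methods are pointwise or have symmetric diagonal blocks, and the worst case is taken over matrices of all orders. Let $\kappa=\Lambda/\mu$, where, after diagonal scaling, $\mu$ bounds the symmetric part from below and $\Lambda$ bounds the norms of the matrix and of the difference of its triangular parts. The optimum factor per two sweeps is $1-\kappa^{-2}$ for AOR. As $\kappa\to\infty$, it is $1-(8+o(1))(3\kappa)^{-3/2}$ for SSOR, and $1-(9+o(1))(4\kappa)^{-4/3}$ for SAOR and UAOR. The last value is attained with $\omega=3\gamma/4$. For a fixed ordering, no prescribed sequence of forward and backward sweeps with $\omega(2-\gamma)\ge0$ improves on it.

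*Key words*: Nonsymmetric positive definite matrix, Relaxation method, Optimum parameters, Worst-case convergence rate.

## 1. Introduction

Relaxation methods are among the oldest tools for solving the system of linear equations

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad x,b\in\mathbb R^n. \tag{1.1}$$

We assume that $A$ is positive definite, that is, $x^TAx>0$ for $x\ne0$, but not that it is symmetric.

Hadjidimos [1] added a second parameter to the SOR method and obtained the accelerated overrelaxation (AOR) method. Bai and Huang [2] studied its symmetric and unsymmetric two-sweep versions, SAOR and UAOR, for positive definite matrices. They gave explicit convergence regions for symmetric $A$. For nonsymmetric $A$, their criteria involve an auxiliary matrix that depends on the parameters. Other convergence conditions for non-Hermitian systems appear in [3]–[5], while the classical theory of optimum parameters [6] rests on structure such as consistent ordering.

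Related questions have been studied in optimization. For quadratic saddle point problems with two blocks, alternating updates reduce the iteration count from order $\kappa^2$ to order $\kappa$, where $\kappa$ is a condition number [7]. Nonlinear two-block problems are treated in [8], and with negative steps in [9]. For general strongly monotone problems, order $\kappa$ is reached by adding an extrapolation step to the algorithm [10, 11].

These works do not say how fast the relaxation methods themselves can be on a general positive definite system, or whether symmetrization and the second parameter help. In this paper we answer both questions in the worst-case sense, for symmetric diagonal blocks and with $\kappa$ defined in (2.2). The results are as follows.

| Method | Optimum factor per two sweeps | Parameters |
|---|---|---|
| AOR | $1-\kappa^{-2}$ | $\gamma=0,\ \omega=\mu/\Lambda^2$ |
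| SSOR | $1-(8+o(1))(3\kappa)^{-3/2}$ | $\omega=2/(1+\Lambda(3\kappa)^{1/2})$ |
| SAOR, UAOR | $1-(9+o(1))(4\kappa)^{-4/3}$ | $\gamma=2/(1+\Lambda(4\kappa)^{1/3}),\ \omega=3\gamma/4$ |

Thus the second parameter gains nothing by itself, but together with symmetrization it gains a power of $\kappa$. The lower bounds persist when the parameters vary from sweep to sweep, provided, in the last two rows, that $\omega(2-\gamma)\ge0$. The main tool is Theorem 4.1. It gives a lower bound for the worst spectral radius by replacing the two nilpotent triangular parts of $A$ with complex numbers.

Several ideas come from elsewhere. The cancellation of errors by a reversed sweep is that of Strang splitting [12]. The damping produced by $\gamma>\omega$ resembles that of the extragradient method [10], and reversed passes were used to imitate that method for finite sums in [13]. The role of the sign condition parallels the order barrier for splitting methods with positive steps [14, 15].

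## 2. The Relaxation Methods and the Matrix Class

Let $A$ be partitioned into $N\times N$ blocks, with a symmetric block diagonal part $A_D$. This is automatic for the pointwise methods. Replacing $A$ by $A_D^{-1/2}AA_D^{-1/2}$ changes the iteration matrices only by a similarity. We therefore write

$$A=I-L-U,\qquad K=U-L,$$

where $L$ and $U$ are strictly block lower and upper triangular. The forward and backward AOR sweeps with real parameters $\gamma,\omega$ have the iteration matrices

$$\mathcal L(\gamma,\omega)=I-\omega(I-\gamma L)^{-1}A,\qquad \mathcal U(\gamma,\omega)=I-\omega(I-\gamma U)^{-1}A. \tag{2.1}$$

A *schedule* $\mathcal S$ is a sequence of $s\ge1$ sweeps, each with its own direction and parameters. The ordering of the unknowns stays fixed. The iteration matrix $\mathcal H_{\mathcal S}$ is the product of those of the sweeps. In particular,

1. $\mathcal L(\gamma,\omega)$ gives the AOR method, which is SOR for $\gamma=\omega$ and damped Jacobi for $\gamma=0$;
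2. $\mathcal U(\gamma_2,\omega_2)\mathcal L(\gamma_1,\omega_1)$ gives the UAOR method;
3. $\mathcal H_{SAOR}=\mathcal U(\gamma,\omega)\mathcal L(\gamma,\omega)$ gives the SAOR method, which is SSOR for $\gamma=\omega$.

We call a sweep *ordinary* if $\omega(2-\gamma)\ge0$. This includes all sweeps with $\omega\ge0$ and $\gamma\le2$.

For $0<\mu<1<\Lambda$, let $\mathcal P$ be the class of scaled matrices, of all orders and partitions, such that

$$x^TAx\ge\mu\|x\|^2\ \text{ for all }x,\qquad \|A\|\le\Lambda,\qquad\|K\|\le\Lambda;\qquad\text{put }\ \kappa=\frac\Lambda\mu,\quad \varepsilon=\frac1\kappa. \tag{2.2}$$

All norms are Euclidean. The worst-case convergence factor of a schedule, per two sweeps, is

$$r(\mathcal S)=\sup_{A\in\mathcal P}\rho(\mathcal H_{\mathcal S})^{2/s}.$$

Unless stated otherwise, implied constants are absolute. The terms $o(1)$ refer to $\kappa\to\infty$ and are uniform in $\mu$, $\Lambda$ and the schedule.

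For $\gamma\ne2$ we use the parameters

$$g=\frac{\Lambda\gamma}{2-\gamma},\qquad w=\frac{\Lambda\omega}{2-\gamma},\qquad\text{so that}\qquad \gamma=\frac{2g}{\Lambda+g},\qquad\omega=\frac{2w}{\Lambda+g}. \tag{2.3}$$

A sweep is ordinary when $w\ge0$, and it is an SOR sweep when $w=g$. Put $\hat A=A/\Lambda$, $\hat K=K/\Lambda$, $X=\hat A+\hat K$ and $Y=\hat A-\hat K$. Since $2L=I-A-K$ and $2U=I-A+K$, we have

$$\mathcal L=I-2w(I+gX)^{-1}\hat A,\qquad \mathcal U=I-2w(I+gY)^{-1}\hat A. \tag{2.4}$$

## 3. Convergence Theory of the SSOR and the SAOR Methods

In this section we fix a matrix in $\mathcal P$. In Theorems 3.1 and 3.2 we drop the hats, so that $\|A\|,\|K\|\le1$ and $x^TAx\ge\varepsilon\|x\|^2$. We first simplify the iteration matrix by a similarity.

**Theorem 3.1.** *Let $0<w\le g\le1/8$ and $S=I-gwKA$. Then $S^{-1}\mathcal H_{SAOR}S=I-4wQA$, where*

$$Q=I-(g+w)A+g^2K^2+(g^2+2gw)A^2+O(g^3). \tag{3.1}$$

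*Proof.* Multiplying the matrices (2.4), as in [2, Theorem 3.1], gives $\mathcal H_{SAOR}=I-4wQ_0A$ with

$$Q_0=(I+gY)^{-1}[I+(g-w)A](I+gX)^{-1}.$$

Write $[A,K]=AK-KA$. The Neumann series yields

$$\begin{aligned}(I+gY)^{-1}(I+gX)^{-1}&=I-2gA+g^2(3A^2+K^2+[A,K])+O(g^3),\\ (I+gY)^{-1}A(I+gX)^{-1}&=A-g(2A^2+[A,K])+O(g^2).\end{aligned}$$

Hence $Q_0$ equals the right side of (3.1) plus $gw[A,K]$. Since $AS=(I-gwAK)A$, the assertion holds with

$$Q=S^{-1}Q_0(I-gwAK)=Q_0-gw[A,K]+O(g^3).\qquad\square$$

**Theorem 3.2.** *Under the same assumptions, let $x$ be a real unit vector and $t=\|Ax\|\le1$. Then, with an absolute constant $C$,*

$$\frac{1-\|(I-4wQA)x\|^2}{8w}\ \ge\ (1-5g)\big[\varepsilon+(g-w)t^2\big]-(g^2+Cg^3)\,t. \tag{3.2}$$

*Proof.* Put $y=Ax$, $H=(A+A^T)/2$ and $h(z)=z^THz$, so that $\varepsilon I\le H\le I$. The left side of (3.2) is $x^TQy-2w\|Qy\|^2$. From $x^TA=2x^TH-y^T$ and (3.1) we obtain

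$$x^Ty=h(x),\qquad x^TAy=2x^THy-t^2,\qquad x^TA^2y=2x^THAy-h(y),$$

$$\|Qy\|^2=t^2-2(g+w)h(y)+O(g^2t^2).$$

With $z=x-(g+w)y$, the left side of (3.2) therefore equals

$$h(z)+(g-w)t^2+(3w^2-2g^2)h(y)+g^2x^TK^2y+2(g^2+2gw)z^THAy+O(g^3t).$$

Since $0\le h(y)\le t^2$ and $3w^2-2g^2\ge-4g(g-w)$, the third term is at least $-4g(g-w)t^2$. The fourth is at least $-g^2t$. The fifth has modulus at most

$$6g^2h(z)^{1/2}t\le g\,h(z)+9g^3t^2.$$

Finally, $(1-g)h(z)\ge(1-g)(1-2g)^2\varepsilon\ge(1-5g)\varepsilon$. $\square$

The term $(g-w)t^2$ in (3.2) is a damping that the SSOR method lacks. It accounts for the different exponents in the next theorem.

**Theorem 3.3.** *Let $A\in\mathcal P$. In (ii) and (iii), let $\kappa$ exceed a sufficiently large absolute constant.*

*(i) $\|\mathcal L(0,\mu/\Lambda^2)\|^2\le1-\kappa^{-2}$.*

*(ii) If $g=(3\kappa)^{-1/2}$ and $\omega=2g/(\Lambda+g)$, then*

$$\|\mathcal H_{SSOR}^p\|\le(1+O(g^2))\,(1-8g^3+O(g^4))^p,\qquad p=1,2,\dots.$$

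*(iii) If $g=(4\kappa)^{-1/3}$, $\gamma=2g/(\Lambda+g)$ and $\omega=3\gamma/4$, then*

$$\|\mathcal H_{SAOR}^p\|\le(1+O(g^2))\,(1-9g^4+O(g^5))^p,\qquad p=1,2,\dots.$$

*Proof.* Part (i) is the classical estimate $\|I-\omega A\|^2\le1-2\omega\mu+\omega^2\Lambda^2$.

In (ii) we have $w=g$ and $\varepsilon=3g^2$. The right side of (3.2) is at least $2g^2-O(g^3)$. Hence $\|S^{-1}\mathcal H_{SSOR}S\|^2\le1-16g^3+O(g^4)$.

In (iii) we have $w=3g/4$ and $\varepsilon=4g^3$. The minimum over real $t$ of the right side of (3.2) is $4g^3-g^3+O(g^4)$. Hence $\|S^{-1}\mathcal H_{SAOR}S\|^2\le1-18g^4+O(g^5)$.

In both cases $\|S\|\,\|S^{-1}\|=1+O(g^2)$. $\square$

## 4. Optimality Theory of the Relaxation Methods

For complex $a$ and $k$, put

$$l=\tfrac12(1-\Lambda a-\Lambda k),\qquad u=\tfrac12(1-\Lambda a+\Lambda k).$$

The *symbol* of a sweep is obtained from (2.1) by replacing $L,U,A$ with $l,u,1-l-u$. For $\gamma\ne2$ it equals

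$$1-\frac{2wa}{1+g(a\pm k)}, \tag{4.1}$$

with the upper sign for a forward sweep. For $\gamma=2$ the denominator is a multiple of $a\pm k$. The symbol $e(a,k)$ of a schedule is the product of the symbols of its sweeps. It equals $1$ on the line $a=0$. Let

$$\Omega=\{(a,k)\in\mathbb C^2:\ \operatorname{Re}a\ge\varepsilon,\ |a|\le1,\ |k|\le1\}.$$

**Theorem 4.1.** *For every schedule, and every point of $\Omega$ at which no denominator vanishes,*

$$|e(a,k)|\le\sup_{A\in\mathcal P}\rho(\mathcal H_{\mathcal S}).$$

*Proof.* We may assume that the supremum is finite. Let $\varrho$ be any larger number.

*Step 1: complex matrices.* Suppose that a complex matrix with unit diagonal, partitioned pointwise, satisfies (2.2) with $\operatorname{Re}x^*Ax$ in place of $x^TAx$. Replace each entry $\alpha+i\beta$ by $\left(\begin{smallmatrix}\alpha&-\beta\\ \beta&\alpha\end{smallmatrix}\right)$. This preserves the unit diagonal, the triangular splitting, the bounds (2.2) and the spectral radius of $\mathcal H_{\mathcal S}$. Thus $\rho(\mathcal H_{\mathcal S})<\varrho$ for such complex matrices too.

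*Step 2: nearly symmetric triangular matrices.* For each $\eta>0$ there are a real strictly lower triangular $T$, a real symmetric $P$ and a real unit vector $v$ with

$$0\le P\le I,\qquad Pv=v,\qquad\|T-P\|\le\eta.$$

This is a form of the known unboundedness of triangular truncation, which was used for SOR in [16]. To verify it, take

$$\chi(\zeta)=\frac{\log(1-t\zeta)}{\log(1-t)},\qquad \chi_+=\max(\operatorname{Re}\chi,0),\qquad 0<t<1.$$

On the unit circle, $0\le\chi_+\le1=\chi_+(1)$ and $|\chi-\chi_+|\le(\pi/2+\log2)/|\log(1-t)|$. The finite Toeplitz matrices generated by $\chi$ are strictly lower triangular. Those generated by $\chi_+$ are positive semidefinite, and their norms tend to $1$ with the order. The difference has norm at most $\max|\chi-\chi_+|$. Take $t$ near $1$ and the order large, and divide both matrices by the norm of the second.

*Step 3: two coupled copies.* Fix an interior point $(a,k)$ of $\Omega$ for which $l$ and $u$ are not real. Define $A_\sigma=I-L_\sigma-U$ by

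$$L_\sigma=\begin{pmatrix}lT&0\\ \sigma vv^T&lT\end{pmatrix},\qquad U=\begin{pmatrix}uT^T&\delta vv^T\\0&uT^T\end{pmatrix}.$$

If $T$ is replaced by $P$ and $\sigma=\delta=0$, then $\hat A$ and $\hat K$ are commuting normal matrices. Their pairs of eigenvalues lie on the segment from $(1/\Lambda,0)$ to $(a,k)$, which is interior to $\Omega$. Hence we can fix $\delta>0$ such that $A_\sigma$ satisfies the bounds of Step 1 for all $\eta\le\delta$ and all complex $\sigma$ with $|\sigma|\le\delta$.

Let $\mathcal H_\sigma$ be the iteration matrix of the schedule for $A_\sigma$. Write $L_\sigma=L_0+\sigma W$, where $W=v_2v_1^T$, $v_1=\binom v0$ and $v_2=\binom0v$. Since $W(I-\gamma L_0)^{-1}W=0$, the matrix of each sweep is affine in $\sigma$, and the coefficient of $\sigma$ has rank at most one. Now $\det(I-\zeta\mathcal H_\sigma)$ is the determinant of a block cyclic matrix in which each sweep occurs once. It is therefore a polynomial in $\sigma$ of degree at most $s$.

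For $|\zeta|\le1/\varrho$, this polynomial has no zero in $|\sigma|\le\delta$. Its logarithmic derivative at $\sigma=0$ thus has modulus at most $s/\delta$. We have

$$\log\det(I-\zeta\mathcal H_\sigma)=-\sum_{p\ge1}\frac{\zeta^p}{p}\operatorname{tr}\mathcal H_\sigma^p,$$

so Cauchy's estimate in $\zeta$ gives

$$\Big|\,\partial_\sigma\operatorname{tr}\mathcal H_\sigma^p\big|_{\sigma=0}\Big|\le\frac{ps}{\delta}\,\varrho^p,\qquad p=1,2,\dots. \tag{4.2}$$

This bound does not depend on $\eta$ or on the order of the matrices.

*Step 4: the limit $\eta\to0$.* Fix $p$. The derivative in (4.2) is a fixed linear combination of numbers $v_1^TFv_2$, where each $F$ is a product of matrices $L_0$, $U$, $(I-\gamma L_0)^{-1}$ and $(I-\gamma U)^{-1}$. Because $\gamma$ is real and $l,u$ are not, the inverses of $I-\gamma lP$ and $I-\gamma uP$ are bounded independently of $\eta$. Replacing $T$ by $P$ therefore changes the derivative by a quantity that tends to zero with $\eta$.

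After this replacement the span of $v_1,v_2$ is invariant. Consequently (4.2) also holds when $\mathcal H_\sigma$ is formed, through (2.1), from

$$L_\sigma=\begin{pmatrix}l&0\\ \sigma&l\end{pmatrix},\qquad U=\begin{pmatrix}u&\delta\\0&u\end{pmatrix}.$$

Let $e_l,e_u$ be the partial derivatives of the symbol in the variables $l,u$. For these matrices, $\mathcal H_0=\left(\begin{smallmatrix}e&\delta e_u\\0&e\end{smallmatrix}\right)$, and $\mathcal H'=\partial_\sigma\mathcal H_\sigma|_{\sigma=0}$ has the $(2,1)$ entry $e_l$. For $p\ge2$, the derivative in (4.2) equals

$$p\operatorname{tr}(\mathcal H_0^{p-1}\mathcal H')=p(p-1)\,\delta\,e_le_u\,e^{p-2}+p\,e^{p-1}\operatorname{tr}\mathcal H'.$$

If $e_le_u\ne0$, letting $p\to\infty$ shows that $|e|\le\varrho$.

If $e_l$ or $e_u$ vanishes identically, then $e\equiv1$, because $e=1$ on $l+u=1$. In that case $A=I$ gives $\mathcal H_{\mathcal S}=I$, and the theorem holds. Otherwise the points treated above are dense in $\Omega$, and the theorem follows by continuity. $\square$

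**Corollary 4.1.** *Let $\kappa\ge2$ and $r(\mathcal S)\le1$. After common factors have been cancelled in $e$, every remaining denominator belongs to a sweep with $\gamma\ne2$ and $|g|\le2$.*

*Proof.* By Theorem 4.1, no line of poles of $e$ meets the interior of $\Omega$. There, $a\pm k$ takes every value in $(-1/2,2)$. $\square$

We next find two points of $\Omega$ at which no ordinary sweep can be very effective simultaneously. For a sweep in either direction, the product of its symbols at $(a,k)$ and $(a,-k)$ is

$$\Pi=\frac{(1+(g-2w)a)^2-g^2k^2}{(1+ga)^2-g^2k^2}. \tag{4.3}$$

**Theorem 4.2.** *Let $\kappa$ be sufficiently large.*

*(i) There is a point of $\Omega$ at which every ordinary SOR sweep has $|\Pi|\ge1-(8+o(1))(3\kappa)^{-3/2}$.*

*(ii) There is a point of $\Omega$ at which every ordinary sweep has $|\Pi|\ge1-(9+o(1))(4\kappa)^{-4/3}$.*

*In each case the denominators of the sweeps concerned do not vanish at $(a,\pm k)$.*

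*Proof.* Both points will satisfy $a^2\ne k^2$. The case $\gamma=2$ then follows by continuity, so we assume $\gamma\ne2$.

(i) Take $a=\varepsilon+i\sqrt{1-\varepsilon^2}$ and $k^2=a$. For $w=g\ge0$,

$$\Pi=\frac{z-2g}{z+2g},\qquad z=\bar a+g^2(a-1).$$

Here $\operatorname{Im}z=(g^2-1)\sqrt{1-\varepsilon^2}$, and $z+2g=1+2\varepsilon$ when $g=1$. The denominator is therefore nonzero, and

$$1-|\Pi|^2=\frac{8g\,(\varepsilon-(1-\varepsilon)g^2)}{|z+2g|^2}.$$

This is positive only if $g^2<\varepsilon/(1-\varepsilon)$, and then $|z+2g|^2\ge1-O(\varepsilon)$. Maximizing the numerator gives $1-|\Pi|^2\le(16+o(1))(\varepsilon/3)^{3/2}$.

(ii) Put

$$R=(2\varepsilon)^{-2/3},\qquad\alpha=\varepsilon R=\frac1{2\sqrt R},\qquad\beta=\sqrt{R-\alpha^2},\qquad\theta=\sqrt{R^2-1},$$

and take $a=1/(\alpha-i\beta)$, $k^2=(1-i\theta)a^2$. Then $\operatorname{Re}a=\varepsilon$, $|a|^2=1/R$ and $|k|=1$. Dividing both terms of the fraction (4.3) by $a^2$, we get

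$$\Pi=\frac{f(\alpha+g-2w)}{f(\alpha+g)},\qquad f(\xi)=(\xi-i\beta)^2-g^2(1-i\theta).$$

The real part of $f(\alpha+g)$ vanishes only at $g=(\beta^2-\alpha^2)/(2\alpha)\sim R^{3/2}$, where its imaginary part is positive. So $f(\alpha+g)\ne0$. For real $\xi$,

$$|f(\xi)|^2=(\xi^2+\beta^2-g^2)^2-4\theta\beta g^2\xi+4\beta^2g^2+\theta^2g^4.$$

With $D=R+2\alpha g$ and $\Delta=4w(w-\alpha-g)$, it follows that

$$V:=|f(\alpha+g-2w)|^2-|f(\alpha+g)|^2=2D\Delta+\Delta^2+8\theta\beta g^2w.$$

Suppose first that $D\le0$. Then $g\le-R^{3/2}$, $|D|\le2\alpha|g|$ and $\Delta\ge4w^2$. If $w\ge|g|$, then $\Delta\ge2|D|$. If $0\le w\le|g|$, then $2|D|\Delta\le32\alpha g^2w\le8\theta\beta g^2w$. In both cases $V\ge0$, that is, $|\Pi|\ge1$.

Suppose now that $D>0$. Dropping $\Delta^2$ gives $V\ge8Dw^2-8mw$, where

$$m=R\alpha+(R+2\alpha^2)g-(\theta\beta-2\alpha)g^2.$$

If $m\le0$, again $V\ge0$. Let $m>0$. Since $\theta\beta\sim R^{3/2}$, this forces $g=O(R^{-1/2})$, whence $D\sim R$ and $|f(\alpha+g)|\sim R$. Maximizing over $g$ gives $m\le(3/4+o(1))\sqrt R$. Therefore $V\ge-2m^2/D\ge-9/8-o(1)$, and

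$$1-|\Pi|^2\le\big(\tfrac98+o(1)\big)R^{-2}=(18+o(1))(\varepsilon/4)^{4/3}.\qquad\square$$

We can now prove the main result.

**Theorem 4.3.** *The infimum of $r(\mathcal S)$, over schedules of arbitrary length, equals*

*(i) $1-\kappa^{-2}$, if all sweeps have the same direction and arbitrary real parameters;*

*(ii) $1-(8+o(1))(3\kappa)^{-3/2}$, if all sweeps are SOR sweeps with $0\le\omega\le2$, in either direction;*

*(iii) $1-(9+o(1))(4\kappa)^{-4/3}$, if all sweeps are ordinary, in either direction.*

*The three stationary methods of Theorem 3.3 attain these values, exactly in (i) and up to the terms $o(1)$ in (ii) and (iii).*

*Proof.* The upper bounds follow from Theorem 3.3.

For the lower bound in (i), consider forward sweeps; for backward sweeps, change the sign of $k$. Take

$$a=\varepsilon+i\sqrt{1-\varepsilon^2},\qquad k=t-i\sqrt{1-\varepsilon^2},$$

where $t\in[-\varepsilon,\varepsilon]$ is chosen so that no denominator vanishes. As $a+k$ is real, each sweep has a symbol $1-ca$ with real $c$, and

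$$|1-ca|^2=1-2c\varepsilon+c^2\ge1-\varepsilon^2.$$

Theorem 4.1 gives $r(\mathcal S)\ge1-\varepsilon^2$.

For (ii) and (iii), let $\Pi_j$ be the product (4.3) for the $j$th sweep, at the appropriate point of Theorem 4.2. By Theorem 4.1,

$$r(\mathcal S)^s\ge|e(a,k)\,e(a,-k)|=\prod_{j=1}^s|\Pi_j|.$$

Theorem 4.2 bounds each factor from below. $\square$

For the UAOR method the sign condition can be removed.

**Theorem 4.4.** *The infimum of $r$ over the UAOR methods with arbitrary real $\gamma_1,\omega_1,\gamma_2,\omega_2$ equals $1-(9+o(1))(4\kappa)^{-4/3}$.*

*Proof.* We have $9\cdot4^{-4/3}>1$. By Theorem 4.3(iii), it suffices to show that both sweeps are ordinary whenever $\kappa$ is large and $r\le1-\varepsilon^{4/3}$. Consider a sequence of such methods with $\varepsilon\to0$. By Theorem 4.1,

$$|e|\le1-\varepsilon^{4/3}\quad\text{on }\Omega. \tag{4.4}$$

The signs $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors along the sequence.

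*Step 1: the parameters are bounded.* Suppose that $\omega_1\omega_2=0$, or that a nonconstant denominator cancels against the numerator of the other sweep. Since $e=1$ for $a=0$, $e$ is then the symbol of a single real sweep. The proof of Theorem 4.3(i) contradicts (4.4).

Corollary 4.1 now gives $\gamma_j\ne2$ and $|g_j|\le2$. The polynomial

$$\prod_{j=1}^2\big(1+(g_j-2w_j)a\big)=e(a,0)\prod_{j=1}^2(1+g_ja)$$

is bounded on $[1/2,1]$. Hence its coefficients are bounded, and so are $w_1,w_2$.

*Step 2: the parameters are $O(\varepsilon^{1/3})$.* Put

$$\tau=w_1+w_2,\qquad c_1=w_1g_1-w_2g_2,\qquad c_2=w_1g_1^2+w_2g_2^2,$$

$$d=\sum_jw_j(g_j-w_j),\qquad q=\sum_j|w_j|(|g_j|+|w_j|)\ge\tau^2/2.$$

For $|k|\le1/4$ and $|a|$ below a fixed constant, expansion of (4.1) gives

$$\tfrac12\log e=-a\varphi(k)+a^2\psi(k)+O(q|a|^3), \tag{4.5}$$

where

$$\varphi(k)=\frac{w_1}{1+g_1k}+\frac{w_2}{1-g_2k}=\tau-c_1k+c_2k^2+\cdots,\qquad \psi(k)=\frac{w_1(g_1-w_1)}{(1+g_1k)^2}+\frac{w_2(g_2-w_2)}{(1-g_2k)^2}.$$

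Here $\varphi=\tau+O(q)$, $\psi=O(q)$ and $\psi(0)=d$. We compare (4.5) with (4.4) at three kinds of points.

- At $a=\varepsilon$, $k=0$, we get $\tau\gtrsim\varepsilon^{1/3}$. In particular, $\varepsilon\tau=o(q)$.
- At $a=\varepsilon+i\sigma$, $k=0$, with a fixed small $\sigma>0$, we get $\liminf d/q\ge-O(\sigma)$. Since $\sigma$ is arbitrary, $d\ge-o(q)$.
- At $a=\varepsilon\pm i\sigma_0$, with $\sigma_0^2=\varepsilon(1+\tau/q)\to0$, we get $\operatorname{Im}\varphi(k)=O(q\sigma_0)$ for $|k|\le1/4$. Taking Fourier coefficients on $|k|=1/4$ gives $c_1,c_2=O(q\sigma_0)$.

Thus $w_1g_1-w_2g_2=o(q)$ and $w_1g_1+w_2g_2\ge w_1^2+w_2^2-o(q)$. It follows that $w_1g_1\sim w_2g_2\asymp q$. Since $|w_j|\le\sqrt q$, we have $|g_j|\gtrsim\sqrt q$. The identity

$$g_1g_2\tau=c_2-(g_1-g_2)c_1 \tag{4.6}$$

then gives $\tau\lesssim\sigma_0$, that is, $\tau^2\lesssim\varepsilon+\varepsilon\tau/q$. As $\varepsilon=o(\tau^2)$, we conclude that $q\tau\lesssim\varepsilon$. Together with $q\ge\tau^2/2$, this yields

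$$\tau\asymp\sigma_0\asymp\varepsilon^{1/3},\qquad q\asymp\tau^2.$$

Now (4.6) gives $g_1g_2=O(q)$. Hence $g_j,w_j=O(\tau)$.

*Step 3: the signs.* The expansion (4.5) now holds for $|k|\le1$, with $\varphi=\tau-c_1k+c_2k^2+O(\tau^4)$ and $\psi=d+O(\tau^3)$. Take $a=\varepsilon+2i\tau$. Choose $k$ with $k^2=\pm i$ so that $\operatorname{Im}(c_2k^2)=|c_2|$ and $\operatorname{Im}(c_1k)\le0$. Then

$$\tfrac12\log|e|\ge-\varepsilon\tau+2\tau|c_2|-4d\tau^2-O(\tau^5). \tag{4.7}$$

Suppose that $\nu=-w_1w_2>0$ along a subsequence. Since $w_1g_1+w_2g_2=d+\tau^2+2\nu$, we have

$$|g_1g_2|=(1+o(1))\frac{(d+\tau^2+2\nu)^2}{4\nu}\ge2(d+\tau^2)-o(\tau^2).$$

By (4.6), $c_2=g_1g_2\tau+O(\tau^4)$. Therefore (4.7) gives

$$\tfrac12\log|e|\ge-\varepsilon\tau+4\tau^4-o(\varepsilon^{4/3})\ge-\big(\tfrac34\,16^{-1/3}+o(1)\big)\varepsilon^{4/3}.$$

This contradicts (4.4), because $\frac34\,16^{-1/3}<\frac12$. Hence eventually $w_1w_2>0$, and $\tau>0$ shows that $w_1,w_2>0$. $\square$

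Tuning the parameters of the symmetric methods to the individual matrix does not improve the worst case.

**Corollary 4.2.** *The class $\mathcal P$ contains a single matrix for which, simultaneously for all real parameters,*

$$\rho(\mathcal H_{SSOR})\ge1-(8+o(1))(3\kappa)^{-3/2},\qquad\rho(\mathcal H_{SAOR})\ge1-(9+o(1))(4\kappa)^{-4/3}.$$

*Proof.* Let $A_0=\left(\begin{smallmatrix}1&-t\\-t&1\end{smallmatrix}\right)\in\mathcal P$, with $t=\min(1-\mu,\Lambda-1)$. For this matrix,

$$I-\mathcal H_{SAOR}=(I-\gamma L)^{-T}G\,(I-\gamma L)^{-1}A_0,\qquad G=\omega(2-\omega)I+\omega(\omega-\gamma)(L+U).$$

By the law of inertia, convergence requires $G$ to be positive definite. This confines $(\gamma,\omega)$ to the compact set $0\le\omega\le2$, $|\gamma-\omega|\le2/t$.

For each point of this set, Theorem 4.4 provides a matrix satisfying the SAOR bound, weakened by $\kappa^{-2}$, with strict inequality. By continuity the same matrix serves for a neighbourhood of that point. Finitely many neighbourhoods cover the set. Theorem 4.3(ii) gives a similar finite cover for SSOR. The direct sum of $A_0$ and all these matrices has the required properties. $\square$

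For long schedules, the sign condition in Theorem 4.3 cannot be removed. Without it, the infimum of the attainable exponents is $1$.

**Theorem 4.5.** *(i) For each $m\ge1$ there is $c_m>0$ such that, for all sufficiently large $\kappa$, some schedule of $2\cdot3^{m-1}$ SOR sweeps with real parameters has $r\le1-c_m\kappa^{-1-1/(2m)}$.*

*(ii) For $\kappa\ge2$, every schedule with real parameters has $r\ge1-9/\kappa$.*

*Proof.* (i) By (2.4), the SSOR iteration matrix is

$$S_1(g)=(I+gY)^{-1}(I-gX)(I+gX)^{-1}(I-gY).$$

It satisfies $S_1(-g)=S_1(g)^{-1}$, so its logarithm is odd in $g$ and equals $-4g\hat A+O(g^3)$. We use the composition of Yoshida [17],

$$S_{m+1}(g)=S_m(\xi g)\,S_m((1-2\xi)g)\,S_m(\xi g),\qquad \xi=\big(2-2^{1/(2m+1)}\big)^{-1}.$$

The logarithm remains odd, and its term of degree $2m+1$ cancels because $2\xi^{2m+1}+(1-2\xi)^{2m+1}=0$. By induction, $S_m(g)=\exp(-4g\hat A)+O(g^{2m+1})$, with a constant depending only on $m$. Now use $\|\exp(-4g\hat A)\|\le\exp(-4g\varepsilon)$, and take $g$ to be a small multiple of $\varepsilon^{1/(2m)}$.

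(ii) Assume $r\le1$. By Corollary 4.1, and since $e=1$ for $a=0$, the reduced symbol at $k=0$ is a product of at most $s$ factors $1-ca$ with real $c$, divided by at most $s$ factors $1+ga$ with $|g|\le2$. Take $\operatorname{Re}a=|a|^2=\varepsilon$. Then $|1-ca|^2\ge1-\varepsilon$ and $|1+ga|^2\le1+8\varepsilon$. Theorem 4.1 gives $r\ge(1-\varepsilon)/(1+8\varepsilon)\ge1-9\varepsilon$. $\square$

The matrices used for the lower bounds have large order, depending on $\kappa$. We do not claim the same lower bounds for a fixed number of blocks or a fixed sparsity pattern.

## 5. Some Applications

We first remove the assumption on $K$, at the price of a logarithmic factor.

**Theorem 5.1.** *Let $A$ be positive definite, with $N\ge2$ symmetric diagonal blocks, and scaled as in Section 2. Put $\kappa_0=\|A\|/\lambda_{\min}((A+A^T)/2)$. With suitable parameters satisfying $\omega=3\gamma/4$, the SAOR method reduces every initial error by a factor $\delta\in(0,1/2)$ within*

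$$O\big((\kappa_0\log N)^{4/3}\log(1/\delta)\big)$$

*iterations.*

*Proof.* We use the standard dyadic estimate for triangular truncation. Splitting the block indices into two nearly equal groups gives

$$K=\begin{pmatrix}K_1&0\\0&K_2\end{pmatrix}+\begin{pmatrix}0&-A_{12}\\A_{21}&0\end{pmatrix}.$$

The second term has norm at most $\|A\|$. By induction, $\|K\|\le\lceil\log_2N\rceil\|A\|$. Apply Theorem 3.3(iii) with $\mu=\frac12\lambda_{\min}((A+A^T)/2)$ and $\Lambda=C\lceil\log_2N\rceil\|A\|$, where $C$ is a sufficiently large absolute constant. $\square$

For sparse matrices the logarithm is unnecessary. Consider

$$-\Delta u+\mathbf v\cdot\nabla u=f,\qquad\operatorname{div}\mathbf v=0,$$

on a polygon, with zero boundary values and bounded $\mathbf v$. Discretize it by linear finite elements on a shape-regular quasi-uniform mesh of size $h$.

**Theorem 5.2.** *For any numbering of the nodes, the pointwise SAOR method with suitable parameters reduces the error, in the $A_D$-norm, by a factor $\delta\in(0,1/2)$ within*

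$$O\big((h^{-2}+h^{-1}\|\mathbf v\|_\infty)^{4/3}\log(1/\delta)\big)$$

*iterations. The constant depends only on the polygon and the mesh regularity.*

*Proof.* The convection matrix is skew-symmetric, so the symmetric part of $A$ is the stiffness matrix of the Laplacian. Its diagonal entries are of order one, and we may take $\mu$ of order $h^2$. Every row and column of $A$ has a bounded number of nonzero entries, each of size $O(1+h\|\mathbf v\|_\infty)$. The same is true of $K$ in every numbering. Apply Theorem 3.3(iii) with $\Lambda$ a large multiple of $1+h\|\mathbf v\|_\infty$. $\square$

Finally, we comment on the criterion in [2, Theorem 3.4]. It deduces convergence from the nonnegative definiteness of an auxiliary matrix $F$. This is correct when $F$ is symmetric, but it fails if definiteness is understood in the nonsymmetric sense. Let $Z$ be the cyclic shift of order four, and put

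$$J=\tfrac38(Z-2Z^2-Z^3),\qquad A=I-J.$$

The matrix $J$ is normal, with eigenvalues $-\frac34,-\frac34,\frac34(1\pm i)$. For $\gamma_j=0$ and $\omega_j=1$, the auxiliary matrix is $F=J^2(I+J)^{-1}$. The eigenvalues of the normal matrices $A$ and $F$ have positive real parts, so both are positive definite. Nevertheless, the iteration matrix $J^2$ has spectral radius $9/8$. Theorem 3.3 requires no condition on $F$.

## References

[1] A. Hadjidimos, Accelerated overrelaxation method, *Math. Comp.*, **32** (1978), 149–157.

[2] Z.-Z. Bai, T.-Z. Huang, On the convergence of the relaxation methods for positive definite linear systems, *J. Comput. Math.*, **16** (1998), 527–538.

[3] J.M. Ortega, R.J. Plemmons, Extensions of the Ostrowski–Reich theorem for SOR iterations, *Linear Algebra Appl.*, **28** (1979), 177–191.

[4] L. Wang, Convergence domains of AOR type iterative matrices for solving non-Hermitian linear systems, *J. Comput. Math.*, **22** (2004), 817–832.

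[5] C.-Y. Zhang, M. Benzi, P-regular splitting iterative methods for non-Hermitian positive definite linear systems, *Electron. Trans. Numer. Anal.*, **36** (2009–2010), 39–53.

[6] D.M. Young, Iterative Solution of Large Linear Systems, Academic Press, New York, 1971.

[7] G. Zhang, Y. Wang, L. Lessard, R. Grosse, Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization, *Proc. AISTATS*, 2022.

[8] J. Lee, H. Cho, C. Yun, Fundamental benefit of alternating updates in minimax optimization, *Proc. ICML*, 2024; arXiv:2402.10475.

[9] H. Shugart, J.M. Altschuler, Negative stepsizes make gradient-descent-ascent converge, arXiv:2505.01423.

[10] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonom. i Mat. Metody*, **12** (1976), 747–756.

[11] C. Song, J. Diakonikolas, Cyclic coordinate dual averaging with extrapolation for generalized variational inequalities, arXiv:2102.13244.

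[12] G. Strang, On the construction and comparison of difference schemes, *SIAM J. Numer. Anal.*, **5** (1968), 506–517.

[13] J. Chae, C. Yun, D. Kim, Stochastic extragradient with flip-flop shuffling and anchoring: provable improvements, *Proc. NeurIPS*, 2024.

[14] Q. Sheng, Solving linear partial differential equations by exponential splitting, *IMA J. Numer. Anal.*, **9** (1989), 199–212.

[15] M. Suzuki, General theory of fractal path integrals with applications to many-body theories and statistical physics, *J. Math. Phys.*, **32** (1991), 400–407.

[16] P. Oswald, On the convergence rate of SOR: a worst case estimate, *Computing*, **52** (1994), 245–255.

[17] H. Yoshida, Construction of higher order symplectic integrators, *Phys. Lett. A*, **150** (1990), 262–268.
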